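\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathscr E}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\Leb}{\mathscr L}
\newcommand{\N}{\mathbb N}
\newcommand{\Core}{{\bf C}(\mathscr E)}
\newcommand{\REE}{REE(\mathscr E)}
\newcommand{\SW}{{\bf SW}(\mathscr E)}
\newcommand{\addN}{{\rm add}(\mathcal N)}
\newcommand{\covN}{{\rm cov}(\mathcal N)}
\newcommand{\nonN}{{\rm non}(\mathcal N)}
\newcommand{\covM}{{\rm cov}(\mathcal M)}

\title[Ex-post Core, REE Outcomes and Fubini Properties]{Ex-post Core,
Rational Expectations Equilibrium Outcomes and Strong Fubini Properties}
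\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\emph{JEL classification:} C65; D41; D43; D51; D82.}

\begin{document}

\begin{abstract}
With infinitely many states of nature, the ex-post core of an atomless economy
can be larger than the set of rational expectations equilibrium allocations.
This paper asks whether the two sets coincide once a null set of agents is
disregarded in each state. We assume that the small agents form the Lebesgue
unit interval and that all agents know their endowments and their strictly
quasi-concave utilities. Suppose that the economy is atomless, the state space
is the Lebesgue unit interval, and there are several Walrasian allocations with
positive probability. We show that the answer is then affirmative if and only
if the strong Fubini property (SFP) holds, and that the ex-post core realizes
every state-wise choice of Walrasian allocations if and only if the weaker
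property (FP) fails. We also prove that (FP) is consistent with the failure of
(SFP). Thus, for one explicit two-good economy, three different descriptions of
the ex-post core are each consistent relative to ZFC. In contrast, the
equivalence is a theorem of ZFC if there are at least two large agents, all
identical, with smooth utility and interior equilibrium consumption.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Aumann \cite{Aumann:64} proved that the core allocations of an atomless economy
are exactly its Walrasian allocations. Shitovitz \cite{Shitovitz:73} extended
this to mixed economies with at least two large agents, all of one type. Einy,
Moreno and Shitovitz \cite{EMS:00} found a counterpart under asymmetric
information. Consider an atomless economy with finitely many states of nature,
in which agents know their own utilities and endowments. They showed that three
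sets coincide: the rational expectations equilibrium (REE) allocations of
Radner \cite{Radner:79}, the ex-post core, and the allocations obtained by
choosing a Walrasian allocation in each state.

\medskip
Bhowmik and Cao \cite{BC:17} studied these sets over a general probability
space of states. They showed that REE allocations still belong to the ex-post
core, and that the inclusion can be strict \cite[Example 3.9]{BC:17}. Their
example starts from an REE allocation and destroys its joint measurability by
changing the bundle of at most one agent in each state. However, no coalition
can notice such a change, and Aumann's theorem itself determines bundles only
up to a null set of agents. This leaves the following question. \emph{Does
every ex-post core allocation agree with some REE allocation, in each state,
for almost all agents?}

\medskip
An allocation in \cite{BC:17} is measurable in the agent and in the state
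separately. By Aumann's theorem, an ex-post core allocation has a supporting
price in each state, and the issue is whether these prices can be chosen to
depend measurably on the state. This leads to two statements about bounded
functions $h:[0,1]^2\to\mathbb R$ all of whose sections are Lebesgue
measurable. We use the names given to them by Ciesielski and Laczkovich
\cite{CL:03}.
\begin{itemize}
\item[(FP)] For every such $h$, the two iterated integrals are equal whenever
both exist.
\item[(SFP)] For every such $h$, the two iterated integrals exist and are
equal.
\end{itemize}
Both are independent of ZFC, the usual axioms of set theory. They fail under
the continuum hypothesis \cite{Sierpinski:20}. For the consistency of (FP), see
\cite{Freiling:86,Friedman:80}, and for (SFP) and related statements, see
\cite{CL:03,LM:96,RZ:99}. The continuum hypothesis has been used before against
core equivalence, in economies with non-separable commodity spaces
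\cite{Podczeck:03,TY:01}. Here two commodities and two types of agents will
suffice.

\medskip
This paper answers the question under the assumptions listed in Section
\ref{sec:model}. Firstly, we identify the ex-post core up to null sets of
agents, for an arbitrary state space. Its supporting prices can be taken
measurable with respect to a $\sigma$-algebra of \emph{aggregate events}, and
every equilibrium price function of this kind occurs, provided that the large
agents' consumption is measurable (Theorem \ref{thm:rep}). Consequently the
answer is affirmative if equilibrium is almost surely unique, or if there are
large agents with smooth utility and interior consumption. It is negative, in
ZFC, for an atomless economy whose state consists of a continuum of independent
shocks.

Secondly, we treat the state space $[0,1]$. Take any atomless economy that has
several Walrasian allocations with positive probability. We show that the first
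two of the three sets of Einy et al.\ coincide up to null sets exactly when
(SFP) holds, and that the last two coincide exactly when (FP) fails (Theorem
\ref{thm:main}). We then construct a model of ZFC in which (FP) holds and (SFP)
fails (Theorem \ref{thm:con}). To our knowledge, this separation has not been
recorded before. In that model the ex-post core lies strictly between the other
two sets.

\medskip
Section \ref{sec:model} sets out the model. Section \ref{sec:rep} contains the
representation of the ex-post core and its consequences in ZFC. Section
\ref{sec:fubini} deals with the state space $[0,1]$, and Section
\ref{sec:conclusion} comments on the assumptions.

\section{The Model and Equilibrium Selections}\label{sec:model}

Throughout, $I=[0,1]$ carries the Lebesgue $\sigma$-algebra $\Leb$ and Lebesgue
measure $\lambda$. We write $\|\cdot\|$ for the sum norm on $\mathbb R^\ell$,
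and put $\Delta_+=\{p\in\mathbb R^\ell_{++}:\|p\|=1\}$.

\subsection{The model}
We follow \cite{BC:17}. The states of nature form a complete probability space
$(\Omega,\F,\mathbb P)$. The agents form a finite measure space
$(T,\Sigma,\mu)$ with $T=T_0\cup T_1$. The space $T_0$ of \emph{small agents}
is $(I,\Leb,\lambda)$. The set $T_1$ of \emph{large agents} is countable, and
each of its points has positive measure. Agent $t$ has private information
$\F_t\subseteq\F$, a prior on $\F$, a utility function
$U(t,\omega,\cdot):\mathbb R^\ell_+\to\mathbb R$ and an endowment
$a(t,\omega)\in\mathbb R^\ell_+$. Every economy $\E$ in this paper is assumed
to satisfy the following.
\begin{itemize}
\item[(A$_1$)] $a$ is $\Sigma\otimes\F$-measurable, and for each $\omega$,
$a(\cdot,\omega)$ is integrable with $\int_Ta(\cdot,\omega)d\mu\gg0$.
\item[(A$_2$)] $U(\cdot,\cdot,x)$ is $\Sigma\otimes\F$-measurable for each $x$.
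\item[(A$_3$)] Each $U(t,\omega,\cdot)$ is continuous and strictly increasing.
\item[(A$_4$)] Each $U(t,\omega,\cdot)$ is strictly quasi-concave.
\item[(A$_5$)] $a(t,\cdot)$ and $U(t,\cdot,x)$ are $\F_t$-measurable for all
$t$ and $x$.
\item[(A$_6$)] Either $T_1=\emptyset$, or there are at least two large agents
and all large agents have the same characteristics.
\end{itemize}
The first four assumptions are those of \cite[Theorem 3.2]{BC:17}. Assumption
(A$_5$) says that agents know their own characteristics, as in
\cite{BC:16,EMS:00}. Assumption (A$_6$) gives core equivalence in each single
state.

An \emph{assignment} is a function $f:T\times\Omega\to\mathbb R^\ell_+$ such
that every $f(\cdot,\omega)$ is integrable and every $f(t,\cdot)$ is
$\F$-measurable. It is an \emph{allocation} if
$\int_Tf(\cdot,\omega)d\mu=\int_Ta(\cdot,\omega)d\mu$ for all $\omega$. A set
$S\in\Sigma$ with $\mu(S)>0$ \emph{ex-post blocks} $f$ if, for some state
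$\omega$ and some assignment $g$,
\[
\int_Sg(\cdot,\omega)d\mu=\int_Sa(\cdot,\omega)d\mu
\]
and $U(t,\omega,g(t,\omega))>U(t,\omega,f(t,\omega))$ for almost all $t\in S$.
The \emph{ex-post core} $\Core$ consists of the allocations that are not
ex-post blocked. Since $g$ may be taken constant in the state, an allocation
$f$ belongs to $\Core$ exactly when each $f(\cdot,\omega)$ is in the core of
the complete information economy $\E(\omega)$ obtained by fixing $\omega$.

\subsection{Equilibrium selections and their outcomes}
For $p\in\Delta_+$, let $D(t,\omega,p)$ be the unique maximizer of
$U(t,\omega,\cdot)$ on
$\{x\ge0:\langle p,x\rangle\le\langle p,a(t,\omega)\rangle\}$. By the maximum
theorems \cite[17.31, 18.19]{AB:06}, $D$ is continuous in $p$ and
$\Sigma\otimes\F$-measurable in $(t,\omega)$. Also,
$\|D(t,\omega,p)\|\le\|a(t,\omega)\|/\min_hp^h$. Put
\begin{align*}
Z(\omega,p)&=\int_T\big(D(t,\omega,p)-a(t,\omega)\big)\,d\mu(t),\\
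d(\omega,p,q)&=\int_T\|D(t,\omega,p)-D(t,\omega,q)\|\,d\mu(t).
\end{align*}
Let $L(\omega,p)$ be the common demand of the large agents, with $L=0$ if there
are none. By Fubini's theorem and dominated convergence, $Z$, $d$ and $L$ are
$\F$-measurable in $\omega$ and continuous in prices. Hence they are jointly
measurable.

Let $W(\omega)=\{p\in\Delta_+:Z(\omega,p)=0\}$. This set is non-empty by
\cite{Aumann:66}, since splitting a large agent into identical small agents
does not change $Z$. By \cite{Aumann:64} and \cite[Theorem B]{Shitovitz:73},
the core of $\E(\omega)$ is its set of Walrasian allocations. So an allocation
$f$ belongs to $\Core$ if and only if
\begin{equation}\label{eq:core}
\text{for each $\omega$ there is $p\in W(\omega)$ with }
f(\cdot,\omega)=D(\cdot,\omega,p)\quad\mu\text{-a.e.}
\end{equation}

In an REE with an $\F$-measurable price system $\pi$, each agent $t$ optimizes
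in each state given the information $\F_t\vee\sigma(\pi)$. The Bayesian and the
maximin definitions are both recalled in \cite[Section 3]{BC:17}. By (A$_5$),
this information determines his utility function, his budget set and his
demand. We take a function that is measurable with respect to this information
to be its own conditional expectation. Both definitions then reduce to
\begin{equation}\label{eq:ree}
\pi(\omega)\in W(\omega)\quad\text{and}\quad
g(t,\omega)=D(t,\omega,\pi(\omega))\quad\text{for all }(t,\omega);
\end{equation}
compare \cite{BC:16}. Accordingly, $\REE$ denotes the set of all $g$ satisfying
\eqref{eq:ree} for some $\F$-measurable $\pi$.

\begin{definition}
The \emph{outcome} of an allocation $f$ is the family
$(f(\cdot,\omega))_{\omega\in\Omega}$ of elements of
$L_1(\mu,\mathbb R^\ell)$. For a set $X$ of allocations, $[X]$ is the set of
their outcomes. A \emph{selection} is a function $\pi:\Omega\to\Delta_+$, not
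necessarily measurable, such that $\pi(\omega)\in W(\omega)$ for all $\omega$
and $\omega\mapsto L(\omega,\pi(\omega))$ is $\F$-measurable. Its outcome is
$(D(\cdot,\omega,\pi(\omega)))_{\omega\in\Omega}$.
\end{definition}

The condition on $L$ is vacuous in an atomless economy. For a $\sigma$-algebra
$\G\supseteq\F$, let ${\bf O}(\G)$ be the set of outcomes of $\G$-measurable
selections. We call $\SW={\bf O}(2^\Omega)$ the set of \emph{state-wise
Walrasian outcomes}. By \eqref{eq:core} and \eqref{eq:ree},
\begin{equation}\label{eq:chain}
{\bf O}(\F)=[\REE]\subseteq[\Core]\subseteq\SW .
\end{equation}
Our question is whether $[\REE]=[\Core]$. Asking for agreement only in almost
every state gives the same question, because $\F$ is complete and a price
system can be redefined freely on a null event.

We shall use a standard selection lemma.

\begin{lemma}\label{lem:zero}
Let $\G$ be a $\sigma$-algebra on $\Omega$, and let $X$ be $\Delta_+$ or
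$\Delta_+^2$. Suppose that $\Phi:\Omega\times X\to\mathbb R_+$ is
$\G$-measurable in $\omega$ and continuous in $x$. Then the set $\Omega_\Phi$
of states at which $\Phi(\omega,\cdot)$ has a zero belongs to $\G$, and there
is a $\G$-measurable $s:\Omega_\Phi\to X$ with $\Phi(\omega,s(\omega))=0$.
\end{lemma}

\begin{proof}
The function $\Phi(\omega,\cdot)$ has a zero in a compact set $K$ exactly when
its infimum over a countable dense subset of $K$ is $0$. This condition defines
a member of $\G$. Every open subset of the Polish space $X$ is
$\sigma$-compact, so the closed-valued correspondence of zeros is weakly
measurable. Apply the Kuratowski--Ryll-Nardzewski theorem \cite[18.13]{AB:06}.
\end{proof}

The states that matter for our question are those in
\[
M=\{\omega:\ L(\omega,p)=L(\omega,q)\text{ and }d(\omega,p,q)>0
\text{ for some }p,q\in W(\omega)\}.
\]
In such a state, two different Walrasian allocations give the same bundle to
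the large agents. If $\E$ is atomless, $M$ is simply the set of states with
more than one Walrasian allocation.

\begin{proposition}\label{prop:compare}
The set $M$ belongs to $\F$. For $\sigma$-algebras
$\F\subseteq\G\subseteq\mathscr H$, we have ${\bf O}(\G)={\bf O}(\mathscr H)$
if and only if every subset of $M$ that belongs to $\mathscr H$ belongs to
$\G$.
\end{proposition}

\begin{proof}
For $k\ge1$, apply Lemma \ref{lem:zero} to
\begin{align*}
\Phi_k(\omega,p,q)={}&\|Z(\omega,p)\|+\|Z(\omega,q)\|
+\|L(\omega,p)-L(\omega,q)\|\\
&+\max\{0,1/k-d(\omega,p,q)\}.
\end{align*}
Then $M=\bigcup_k\Omega_{\Phi_k}\in\F$. For $\omega\in M$, let
$(\pi^0(\omega),\pi^1(\omega))$ be the selected zero of $\Phi_k$, for the least
possible $k$. Outside $M$, let $\pi^0=\pi^1$ be a measurable zero of $\|Z\|$.
Thus $\pi^0$ and $\pi^1$ are $\F$-measurable selections that give the same
value of $L$ in each state, and $d(\omega,\pi^0(\omega),\pi^1(\omega))>0$ on
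$M$.

Suppose that ${\bf O}(\G)={\bf O}(\mathscr H)$, and let $A\in\mathscr H$ be a
subset of $M$. The function equal to $\pi^1$ on $A$ and to $\pi^0$ elsewhere is
an $\mathscr H$-measurable selection. Some $\G$-measurable selection $\rho$ has
the same outcome. Hence
\[
A=\{\omega\in M:d(\omega,\rho(\omega),\pi^1(\omega))=0\}\in\G .
\]

Conversely, assume the condition on subsets of $M$, and let $\pi$ be an
$\mathscr H$-measurable selection. Its restriction to $M$ is then
$\G$-measurable. The function
\[
\|Z(\omega,p)\|+\|L(\omega,p)-L(\omega,\pi(\omega))\|
\]
is $\F$-measurable in $\omega$ and vanishes at $p=\pi(\omega)$. So it has an
$\F$-measurable zero $\rho$. Outside $M$ we have
$d(\omega,\rho(\omega),\pi(\omega))=0$, by the definition of $M$. The function
equal to $\pi$ on $M$ and to $\rho$ elsewhere is therefore a $\G$-measurable
selection with the same outcome as $\pi$.
\end{proof}

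\section{The Ex-post Core and Aggregate Events}\label{sec:rep}

In this section, we locate $[\Core]$ in the chain \eqref{eq:chain}. The state
space is arbitrary, and all results are theorems of ZFC.

\begin{definition}
A set $A\subseteq\Omega$ is an \emph{aggregate event} if there are events
$A_t\in\F$, $t\in I$, such that for every $\omega\in\Omega$,
\[
{\bf 1}_{A_t}(\omega)={\bf 1}_A(\omega)\quad
\text{for $\lambda$-almost all }t.
\]
The family of aggregate events is denoted by $\F^*$.
\end{definition}

Thus each small agent acts on a measurable event of his own, while in every
state almost all of them act as if they had observed $A$. Taking complements
and countable unions of the sets $A_t$ shows that $\F^*$ is a $\sigma$-algebra.
It contains $\F$.

\begin{theorem}\label{thm:rep}
If $\E$ satisfies {\rm (A$_1$)--(A$_6$)}, then $[\Core]={\bf O}(\F^*)$.
Consequently:
\begin{itemize}
\item[(i)] $[\Core]=[\REE]$ if and only if every aggregate event contained in
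$M$ belongs to $\F$;
\item[(ii)] $[\Core]=\SW$ if and only if every subset of $M$ is an aggregate
event.
\end{itemize}
\end{theorem}

The proof needs two lemmas. The first replaces an integral by a sample average,
a device familiar from work on strong Fubini theorems \cite{Freiling:86}. Fix
Borel maps $\theta_1,\theta_2,\ldots:I\to I$ that are independent and uniformly
distributed under $\lambda$.

\begin{lemma}\label{lem:integral}
Let $h:I\times\Omega\to\mathbb R$ be such that every $h(t,\cdot)$ is
$\F$-measurable and every $h(\cdot,\omega)$ is integrable. Then
$\varphi(\omega)=\int_Ih(\cdot,\omega)d\lambda$ is $\F^*$-measurable.
\end{lemma}

\begin{proof}
For each $t$, the extended real-valued function
\begin{equation}\label{eq:average}
\varphi_t(\omega)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nh(\theta_i(t),\omega)
\end{equation}
is $\F$-measurable. For each $\omega$, the strong law of large numbers gives
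$\varphi_t(\omega)=\varphi(\omega)$ for almost all $t$. So for every real $c$,
the events $\{\varphi_t>c\}$ show that $\{\varphi>c\}\in\F^*$.
\end{proof}

\begin{lemma}\label{lem:forecast}
If $\pi:\Omega\to\Delta_+$ is $\F^*$-measurable, then there are
$\F$-measurable functions $\pi_t:\Omega\to\Delta_+$, $t\in I$, such that for
every $\omega$, $\pi_t(\omega)=\pi(\omega)$ for almost all $t$.
\end{lemma}

\begin{proof}
Suppose first that $\pi$ takes finitely many values $p_1,\dots,p_m$, on the
aggregate events $A^1,\dots,A^m$. Put $\pi_t(\omega)=p_j$ for the least $j$
with $\omega\in A^j_t$, and $\pi_t(\omega)=p_1$ if there is no such $j$.

In general, $\pi$ is the pointwise limit of such functions $\pi^n$. Let
$\pi_t=\lim_n\pi^n_t$ where this limit exists in $\Delta_+$, and let $\pi_t$ be
a fixed price elsewhere. Given $\omega$, almost every $t$ satisfies
$\pi^n_t(\omega)=\pi^n(\omega)$ for all $n$, and hence
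$\pi_t(\omega)=\pi(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
Let $f\in\Core$, and define
\begin{equation}\label{eq:Phi}
\Phi(\omega,p)=\int_T\|f(t,\omega)-D(t,\omega,p)\|\,d\mu(t).
\end{equation}
For fixed $p$, the integral over $T_0$ is $\F^*$-measurable by Lemma
\ref{lem:integral}, and the integral over $T_1$ is a countable sum of
$\F$-measurable functions. For fixed $\omega$, $\Phi(\omega,\cdot)$ is
continuous, and it has a zero by \eqref{eq:core}. Lemma \ref{lem:zero} gives an
$\F^*$-measurable $\pi$ with $\Phi(\omega,\pi(\omega))=0$ for all $\omega$.
Since $f$ is feasible, $\pi(\omega)\in W(\omega)$. For $t\in T_1$ we have
$L(\omega,\pi(\omega))=f(t,\omega)$, which is $\F$-measurable in $\omega$. So
$\pi$ is a selection with the same outcome as $f$.

Conversely, let $\pi$ be an $\F^*$-measurable selection. Take $\pi_t$ from
Lemma \ref{lem:forecast}, and put
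\[
f(t,\omega)=\begin{cases}
D(t,\omega,\pi_t(\omega)),&\text{if }t\in T_0;\\
L(\omega,\pi(\omega)),&\text{if }t\in T_1.
\end{cases}
\]
Every $f(t,\cdot)$ is $\F$-measurable. Every $f(\cdot,\omega)$ equals
$D(\cdot,\omega,\pi(\omega))$ almost everywhere, so it is integrable and
feasible. Thus $f$ is an allocation with the same outcome as $\pi$, and
$f\in\Core$ by \eqref{eq:core}.

Statements (i) and (ii) now follow from Proposition \ref{prop:compare}.
\end{proof}

\begin{corollary}\label{cor:zfc}
Let $\E$ satisfy {\rm (A$_1$)--(A$_6$)}. Then $[\REE]=[\Core]=\SW$ in each of
the following cases:
\begin{itemize}
\item[(i)] $\F=2^\Omega$;
\item[(ii)] $\E(\omega)$ has only one Walrasian allocation for almost all
$\omega$;
\item[(iii)] $T_1\neq\emptyset$ and, for almost all $\omega$ and all
$p\in W(\omega)$, we have $L(\omega,p)\gg0$ and the utility of the large agents
is differentiable at $L(\omega,p)$ with non-zero gradient.
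\end{itemize}
\end{corollary}

\begin{proof}
In case (iii), $p$ is the normalized gradient at $L(\omega,p)$, so
$L(\omega,p)$ determines $p$. Hence $\mathbb P(M)=0$ in cases (ii) and (iii).
In all three cases, every subset of $M$ belongs to $\F$.
\end{proof}

The economy of \cite[Example 3.9]{BC:17}, with its measures completed, falls
under (ii). The discrepancy found there therefore disappears at the level of
outcomes. The next example gives one that does not.

\begin{example}\label{ex:main}
Let $T=I$ and $\ell=2$, and let information and priors be arbitrary. In every
state, agents $t\le\frac12$ have endowment $(6,1)$ and utility
\[
x_1-\frac{2^{4-x_2}}{\ln 2}.
\]
The other agents have the same characteristics with the two goods
interchanged. Assumptions (A$_1$)--(A$_6$) hold. At $p=(\frac12,\frac12)$ the
two types demand $(3,4)$ and $(4,3)$. At $q=(\frac13,\frac23)$ they demand
$(2,3)$ and $(5,4)$. Both prices clear the market, so $M=\Omega$, whatever the
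state space is.

Now let $\Omega=I^I$ with the completed product of Lebesgue measures, so that a
state is a continuum of independent shocks. Put
\[
A=\{\omega:\omega(t)=0\text{ for all but countably many }t\}.
\]
A non-empty set in the product $\sigma$-algebra restricts only countably many
coordinates, so it meets both $A$ and $\Omega\setminus A$. Hence $A\notin\F$.
On the other hand, the sets $A_t=\{\omega\in A:\omega(t)=0\}$ are null, and
they show that $A\in\F^*$. By Theorem \ref{thm:rep}, $[\Core]\neq[\REE]$.

For comparison, let all small agents be of the second type, and add two large
agents of the first type, each of measure $\frac12$. The equilibrium prices are
unchanged. If two different prices gave the large agents the same bundle, their
net trade would be orthogonal to both prices, and hence zero. But only one
price supports the interior bundle $(6,1)$. So $M=\emptyset$, and this mixed
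economy satisfies $[\Core]=[\REE]$ over every state space.
\end{example}

\section{The Ex-post Core and Strong Fubini Properties}\label{sec:fubini}

In this section, the state space is $(I,\Leb,\lambda)$. We prove the following
two theorems.

\begin{theorem}\label{thm:main}
Suppose that $\E$ satisfies {\rm (A$_1$)--(A$_6$)}, that
$(\Omega,\F,\mathbb P)=(I,\Leb,\lambda)$, and that $\mathbb P(M)>0$. Then
$[\REE]\ne\SW$, and:
\begin{itemize}
\item[(i)] $[\Core]=[\REE]$ if and only if {\rm (SFP)} holds;
\item[(ii)] $[\Core]=\SW$ if and only if {\rm (FP)} fails.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:con}
If {\rm ZFC} is consistent, then so is {\rm ZFC} together with {\rm (FP)} and
the negation of {\rm (SFP)}.
\end{theorem}

\subsection{Aggregate events in the unit interval}
Call a subset $B$ of a complete probability space \emph{weakly null} if there
are null sets $N_t$, $t\in I$, such that each point of $B$ lies in $N_t$ for
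almost all $t$. Every subset $A$ of a weakly null set is an aggregate event:
take $A_t=A\cap N_t$.

A standard Borel space with an atomless probability measure is isomorphic to
$(I,\lambda)$ by a Borel bijection \cite[17.41]{Kechris:95}. Such isomorphisms
preserve weakly null sets and aggregate events. We may therefore pass freely
between $I$, $I^2$, $I^\N$ and similar spaces, always with completed measures.

In the next lemma, the equivalence of (a) and (b) is due to Freiling
\cite{Freiling:86}; see the closing remarks of \cite{LM:96}. We include its
short proof.

\begin{lemma}\label{lem:FP}
The following are equivalent: {\rm (a)} {\rm (FP)} fails; {\rm (b)} $I$ is
weakly null; {\rm (c)} $\Leb^*=2^I$.
\end{lemma}

\begin{proof}
If (b) holds, then (c) follows from the remark above. So does (a), because
$h(t,\omega)={\bf 1}_{N_t}(\omega)$ has iterated integrals $0$ and $1$.

(a)$\Rightarrow$(b). Let $h$ violate (FP). Put
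$\varphi(\omega)=\int h(\cdot,\omega)d\lambda$ and
$\psi(t)=\int h(t,\cdot)d\lambda$. Both functions are measurable. Replacing $h$
by $-h$ if necessary, we may assume that $\int\psi>\int\varphi$. Define
$\varphi_t$ by \eqref{eq:average}. By Fatou's lemma and the strong law of large
numbers, almost every $t$ satisfies
\[
\int\varphi_t\,d\lambda\ge
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\psi(\theta_i(t))
=\int\psi\,d\lambda>\int\varphi\,d\lambda .
\]
For these $t$, the measurable set $E_t=\{\varphi_t=\varphi\}$ has measure less
than $1$, so $N_t=E_t^\N$ is null in $I^\N$. Put $N_t=\emptyset$ for the other
$t$. Each $\omega$ lies in $E_t$ for almost all $t$, so each sequence lies in
$N_t$ for almost all $t$. Hence $I^\N$ is weakly null.

(c)$\Rightarrow$(b). Let $R\subseteq I^2$ be a strict well-ordering of $I$. By
(c), $R$ is an aggregate event in $I^2$. Let $R_t$ be measurable sets
witnessing this. For $j\in\N$, put
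\[
E_{t,j}=\{x\in I^\N:\ (x_j,x_k)\in R_t\text{ and }(x_k,x_j)\notin R_t
\text{ for all }k\ne j\}.
\]
For fixed $t$, these sets are measurable and pairwise disjoint. They have equal
measure, since permuting coordinates preserves the product measure. Hence they
are null. Let $N_t$ consist of $\bigcup_jE_{t,j}$ and the null set of sequences
with a repeated term.

Let $x$ be a sequence without repetitions, and let $x_j$ be its $R$-least term.
For almost all $t$, the sets $R_t$ and $R$ agree at all of the countably many
pairs $(x_i,x_k)$. For these $t$ we have $x\in E_{t,j}$. So $I^\N$ is weakly
null.
\end{proof}

Ciesielski and Laczkovich \cite{CL:03} characterized (SFP) by the absence of
certain paradoxical sets, and condition (c) below appears in
\cite[Lemma 7]{LM:96}. The next lemma is the form of this characterization that
we need.

\begin{lemma}\label{lem:SFP}
The following are equivalent: {\rm (a)} {\rm (SFP)} holds;
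{\rm (b)} $\Leb^*=\Leb$; {\rm (c)} every weakly null subset of $I$ is null.
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). If $A\in\Leb^*$, then
$h(t,\omega)={\bf 1}_{A_t}(\omega)$ has measurable sections, and its integral
over $t$ is ${\bf 1}_A$. By (SFP), this function is measurable.

(b)$\Rightarrow$(a). Let $h$ be bounded with measurable sections. Lemma
\ref{lem:integral}, applied to $h$ and to its transpose, shows that both
iterated integrals exist. They are equal by Lemma \ref{lem:FP}, since
$\Leb\neq2^I$.

(b)$\Rightarrow$(c). A set that is not null has a non-measurable subset, while
all subsets of a weakly null set belong to $\Leb^*$.

(c)$\Rightarrow$(b). Suppose that $A\in\Leb^*\setminus\Leb$, with witnesses
$A_t$. Let $Y$ be the intersection of Borel envelopes of $A$ and
$I\setminus A$. Then $\lambda(Y)>0$. Give $Y$ the normalized measure. Both
$Y\cap A$ and $Y\setminus A$ have outer measure $1$ in $Y$. Outer measure is
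multiplicative on products \cite[254L]{Fremlin:01}, so
\[
B=\big((Y\cap A)\times(Y\setminus A)\big)^\N
\]
has outer measure $1$ in $(Y^2)^\N$. The set
$N_t=((Y\cap A_t)\times(Y\setminus A_t))^\N$ is null, because each of its
factors has measure at most $\frac14$. Every point of $B$ lies in $N_t$ for
almost all $t$. Thus $B$ is weakly null but not null, and (c) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $M$ has a non-measurable subset, so $[\REE]\neq\SW$ by Proposition
\ref{prop:compare}. Choose a Borel set $M_0\subseteq M$ with
$\lambda(M\setminus M_0)=0$, and a Borel isomorphism $j:M_0\to I$ that carries
the normalized measure on $M_0$ to $\lambda$. A set $A\subseteq M$ belongs to
$\F$ exactly when $j(A\cap M_0)\in\Leb$. It belongs to $\F^*$ exactly when
$j(A\cap M_0)\in\Leb^*$. The two conditions in Theorem \ref{thm:rep} thus read
$\Leb^*=\Leb$ and $\Leb^*=2^I$, respectively. Apply Lemmas \ref{lem:SFP} and
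\ref{lem:FP}.
\end{proof}

Weakly null sets also have a meaning for individual agents, even when
equilibrium is unique.

\begin{proposition}\label{prop:zero}
Suppose that $\E$ satisfies {\rm (A$_1$)--(A$_6$)}, that
$(\Omega,\F,\mathbb P)=(I,\Leb,\lambda)$, and that $a(t,\omega)\neq0$ for all
$(t,\omega)$. Let $S\subseteq T_0$. Some ex-post core allocation gives every
agent in $S$ the zero bundle $\mathbb P$-almost surely if and only if $S$ is
weakly null.
\end{proposition}

\begin{proof}
Let $f$ be such an allocation. Demand is never zero, so by \eqref{eq:core} each
set $K_\omega=\{t\in T_0:f(t,\omega)=0\}$ is null. Each $t\in S$ lies in
$K_\omega$ for almost all $\omega$. Hence $S$ is weakly null.

Conversely, let null sets $K_\omega$, $\omega\in I$, show that $S$ is weakly
null. Take $g\in\REE$, which exists by Lemma \ref{lem:zero}. Put
$f(t,\omega)=0$ if $t\in S\cap K_\omega$, and $f(t,\omega)=g(t,\omega)$
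otherwise. For $t\in S$, the function $f(t,\cdot)$ vanishes almost surely, and
so is measurable. Thus $f$ is an allocation with the same outcome as $g$, and
$f\in\Core$.
\end{proof}

So in these economies, (SFP) fails exactly when the ex-post core can leave a
non-null set of small agents with nothing almost surely. Property (FP) fails
exactly when it can do this to all of them.

\subsection{A model separating the two properties}
We use the notation of \cite{BJ:95}. The cardinal $\nonN$ is the least size of
a non-null set of reals, and $\addN$ is the least number of null sets with a
non-null union. The cardinals $\covN$ and $\covM$ are the least numbers of null
sets and of meager sets, respectively, that cover the reals. Observe that
\begin{equation}\label{eq:small}
\text{a weakly null set of size less than $\covN$ is null.}
\end{equation}
Indeed, the null sets $\{t:b\notin N_t\}$, for $b$ in the given set, do not
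cover $I$. So the set is contained in a single $N_t$.

\begin{proof}[Proof of Theorem \ref{thm:con}]
We work with $2^\N$ in place of $I$. Start with a model $V$ of ZFC in which
\[
\addN=\aleph_1,\qquad\covN=\covM=\nonN=2^{\aleph_0}=\aleph_2 .
\]
These values are consistent; see \cite{BJS:93} or
\cite[Sections 7.5--7.6]{BJ:95}. Force over $V$ with the measure algebra of
$\{0,1\}^{\aleph_1}$, and let $r$ be the generic point. Below, $\alpha$ and
$\beta$ range over infinite countable ordinals, and $x|\beta$ denotes
restriction. We use the following standard properties of this forcing
\cite{BJ:95,Kunen:84}.
\begin{itemize}
\item[(R$_1$)] It has the countable chain condition, and $r|\beta$ avoids every
null Borel subset of $2^\beta$ coded in $V$.
\item[(R$_2$)] Every $y\in2^\N$ in $V[r]$ equals $\tau(r|\beta)$, for some
$\beta$ and some Borel map $\tau:2^\beta\to2^\N$ coded in $V$.
\item[(R$_3$)] Every null subset of $2^\N$ in $V[r]$ is contained in
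$\{y:(r|\beta,y)\in H\}$, for some $\beta$ and some null Borel set
$H\subseteq2^\beta\times2^\N$ coded in $V$.
\item[(R$_4$)] $\nonN=\aleph_1$ in $V[r]$.
\end{itemize}

We make three choices in $V$. Since $\addN=\aleph_1$, there are null sets
$B_\alpha$ whose union $B$ is not null; for each $b\in B$, choose $\alpha(b)$
with $b\in B_{\alpha(b)}$. Next, fix an injection $\gamma:B\to\aleph_2$.
Finally, list all pairs $(\beta,\tau)$ as in (R$_2$) in a sequence
$(\beta_\xi,\tau_\xi)$, $\xi<\aleph_2$. We shall show that $B$ is weakly null
but not null in $V[r]$.

\medskip\noindent
{\bf Claim 1.} \emph{In $V$, for each $b\in B$ there are continuous maps
$\sigma^b_n:2^{\alpha(b)}\to2^n$, $n\ge1$, with the following property. If
$\xi\le\gamma(b)$ and $\beta_\xi\le\alpha(b)$, then almost every
$x\in2^{\alpha(b)}$ satisfies $\sigma^b_n(x)=\tau_\xi(x|\beta_\xi)|n$ for
infinitely many $n$.}

\begin{proof}[Proof of Claim 1]
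Let $C_n$ be the countably infinite set of continuous maps
$2^{\alpha(b)}\to2^n$, with the discrete topology. Then $\prod_nC_n$ is
homeomorphic to the Baire space. For $\xi$ as in the claim and $k\ge1$, let
$O_{\xi,k}$ consist of all sequences $(\sigma_n)$ such that, for some $n\ge k$,
the set
\[
\{x:\sigma_n(x)=\tau_\xi(x|\beta_\xi)|n\}
\]
has measure greater than $1-1/k$. The set $O_{\xi,k}$ is open. It is also
dense. Indeed, a basic open set restricts only finitely many $\sigma_n$, and a
Borel map into a finite set agrees with a continuous one outside a set of
arbitrarily small measure.

There are at most $\aleph_1$ sets $O_{\xi,k}$, and $\covM=\aleph_2$. So they
have a common point $(\sigma^b_n)$. For this point and any $\xi$ as in the
claim, the union of the displayed sets over $n\ge m$ has measure $1$, for every
$m$. This is the required property.
\end{proof}

\noindent
{\bf Claim 2.} \emph{In $V[r]$, the set $B$ is weakly null.}

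\begin{proof}[Proof of Claim 2]
For $b\in B$ and $y\in2^\N$, put
\begin{align*}
K_b&=\{z\in2^\N: z|n=\sigma_n^b(r|\alpha(b))\text{ for infinitely many }n\},\\
N_y&=\{b\in B:y\notin K_b\}.
\end{align*}
Each $K_b$ is null by the Borel--Cantelli lemma. So each $b\in B$ lies in $N_y$
for almost all $y$. It remains to show that every $N_y$ is null.

By (R$_2$), $y=\tau_\xi(r|\beta_\xi)$ for some $\xi$. By Claim 1 and (R$_1$),
we have $y\in K_b$ whenever $\gamma(b)\ge\xi$ and $\alpha(b)\ge\beta_\xi$.
Therefore
\[
N_y\subseteq\{b\in B:\gamma(b)<\xi\}\cup\bigcup_{\alpha<\beta_\xi}B_\alpha .
\]
In $V$, the first set on the right has size less than $\nonN$, and the second
is a countable union of null sets. Both are null in $V$, and hence in $V[r]$.
\end{proof}

\noindent
{\bf Claim 3.} \emph{In $V[r]$, the set $B$ is not null and
$\covN\ge\aleph_2$.}

\begin{proof}[Proof of Claim 3]
Let $N$ be a null set in $V[r]$, and take $H$ as in (R$_3$). In $V$, let $H'$
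be the set of all $y$ for which $\{x:(x,y)\in H\}$ is not null. This is a null
Borel set, by Fubini's theorem. By (R$_1$), $N\cap V\subseteq H'$. Since
$B\subseteq V$ and $B$ is not null in $V$, it follows that
$B\not\subseteq N$.

Now take $\aleph_1$ null sets in $V[r]$. By the countable chain condition, the
corresponding sets $H'$ all belong to a family of $\aleph_1$ null sets that
lies in $V$. Since $\covN=\aleph_2$ in $V$, some $y\in2^\N\cap V$ avoids every
member of this family. This $y$ avoids the given null sets.
\end{proof}

By Claims 2 and 3 and Lemma \ref{lem:SFP}, (SFP) fails in $V[r]$. By (R$_4$),
$V[r]$ contains a non-null set of size $\aleph_1$. By Claim 3 and
\eqref{eq:small}, that set is not weakly null. So $I$ is not weakly null, and
(FP) holds by Lemma \ref{lem:FP}.
\end{proof}

\begin{corollary}\label{cor:three}
Let $\E$ be the atomless economy of Example \ref{ex:main}, with state space
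$(I,\Leb,\lambda)$. If {\rm ZFC} is consistent, then each of the following is
consistent with {\rm ZFC}:
\begin{itemize}
\item[(i)] $[\REE]=[\Core]\subsetneq\SW$;
\item[(ii)] $[\REE]\subsetneq[\Core]\subsetneq\SW$;
\item[(iii)] $[\REE]\subsetneq[\Core]=\SW$.
\end{itemize}
\end{corollary}

\begin{proof}
We apply Theorem \ref{thm:main}. Statement (ii) holds in the model of Theorem
\ref{thm:con}. The other two models are known.

Add $\aleph_2$ random reals to a model of the continuum hypothesis. Then
$\covN>\aleph_1$, and every non-null set has a non-null subset of size
$\aleph_1$ \cite[Lemma 8]{LM:96}. By \eqref{eq:small}, every weakly null set is
null. So (SFP) holds, which gives (i).

Under the continuum hypothesis, well-order $I$ in type $\aleph_1$, and let
$N_t$ be the countable set of predecessors of $t$. Each point lies in $N_t$ for
all but countably many $t$. So (FP) fails, which gives (iii).
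\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For the atomless economy of Example \ref{ex:main}, the status of ex-post core
equivalence up to null sets of agents depends on the state space. The
equivalence is provable when $\Omega$ is countable and $\F=2^\Omega$. It is
refutable when $\Omega=I^I$, and undecidable when $\Omega=I$. Large agents
usually hinder core equivalence, but here they can restore it. The bundle of a
large agent must be measurable in the state and optimal in every state. Under
the smoothness condition of Corollary \ref{cor:zfc}, it therefore reveals a
measurable price system. No small agent can play this role, since he may belong
to the exceptional null set in every state.

\medskip
These results concern allocations as defined in \cite{BC:17}, which are
measurable in each variable separately. If joint measurability is required,
then the function \eqref{eq:Phi} is $\F$-measurable in $\omega$ by Fubini's
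theorem. The first part of the proof of Theorem \ref{thm:rep} then gives the
equivalence of outcomes in ZFC. Thus, for the economies of Theorem
\ref{thm:main}, the claim that joint measurability can be imposed without
losing any ex-post core outcome is itself equivalent to (SFP).

\medskip
The proof of Theorem \ref{thm:rep} uses strict quasi-concavity to make the
allocation a function of the price. It uses the Lebesgue structure of $T_0$ to
obtain the sampling maps $\theta_i$. We have not determined the ex-post core
when demand is set-valued, or when the small agents form an arbitrary atomless
space, such as a Loeb space.

\end{document}
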